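# A short proof of the corrected consistency theorem for spatial kernel inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loubes and Yao stated a rate of convergence for the kernel estimator of $\mathbf{var}\,\mathbf E(X|Y)$ built from a strongly mixing random field. As printed, the statement is false. It omits a sampling term of order $n^{-1/2}$ and, for irregular trimming sequences, a trimming term. We give a short proof of the corrected theorem, with the same bandwidth terms and under weaker hypotheses, and we show that neither correction can be dropped. The proof uses one covariance inequality and the Fourier transform of the kernel. It needs no theorem on U-statistics, no uniform convergence rate and no coupling. It also gives the correct central limit theorem.

**Keywords:** Inverse regression; Kernel estimator; Random fields; Strong mixing; Fourier transform.

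## 1. Introduction

Observations collected on a spatial lattice are usually dependent, and the sites have no natural order. Kernel regression extends to such data, but its accuracy deteriorates as the dimension of the regressor $X$ grows. The *inverse regression* method of Li [12] addresses this by recovering a few relevant linear combinations of $X$ from the matrix $\Sigma_e=\mathbf{var}\,\mathbf E(X|Y)$. Estimating this matrix only requires smoothing in the scalar response $Y$.

For independent data, the kernel estimator $\Sigma_{e,\mathbf n}$ of $\Sigma_e$ was analysed by Zhu and Fang [15]. Loubes and Yao [LY] carried it over to strongly mixing random fields. Affossogbe, Nkiet and Ogouyandjou [1] use their result as an input for sliced average variance estimation. Chatla and Liu [5] treat spatial functional data, by means of uniform convergence and coupling.

The main result of Loubes and Yao, [LY, Theorem 3.1], asserts that
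$$
\Sigma_{e,\mathbf n}-\Sigma_e=\mathcal O_p(v_{\mathbf n}),\qquad v_{\mathbf n}=h^k+\frac{\Psi_{\mathbf n}^2}{e^2},\qquad \Psi_{\mathbf n}=h^k+\sqrt{\frac{\log n}{nh}} . \tag{1.1}
$$
Here $n$ is the number of sites, $h$ the bandwidth, $k$ the order of the kernel and $e$ the level at which the density estimate is trimmed.

**In this form the assertion is false**, because its hypotheses allow $v_{\mathbf n}=o(n^{-1/2})$. We prove, under weaker hypotheses, that
$$
\Sigma_{e,\mathbf n}-\Sigma_e=\big(\text{a centred sample mean, of order } n^{-1/2}\big)+\mathcal O_p(v_{\mathbf n}+t_{\mathbf n}),
$$
where $t_{\mathbf n}$ is an explicit trimming term. For the power sequences $e$ used in [LY], their hypotheses make $t_{\mathbf n}$ negligible. Then (1.1) holds as printed whenever $n^{-1/2}=\mathcal O(v_{\mathbf n})$, and in nondegenerate models only then.

The argument of [LY] rests on an expansion of U-statistics of mixing sequences and on the uniform rates of Carbon, Tran and Wu [4]. Those rates in turn need spatial blocking, coupling and an exponential inequality. We replace both tools by one observation: a weighted empirical characteristic function has variance $\mathcal O(1/n)$ at every frequency. Integrating this bound controls both the quadratic error and the degenerate double sum.

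The devices we use have earlier sources. Fourier inversion of the kernel goes back to Parzen [13], and to Bierens [2] for dependent data. Shen, Han and Witten [14] apply it to V-statistics of mixing sequences. We pass from an integral to a sum over sample points as in Gallagher's proof of the large sieve [11]. The self-normalisation in Lemma 6.4 is the covering argument of Devroye and Wagner [7]. The influence function we obtain is the familiar one from the independent case; see Doksum and Samarov [8].

Section 2 gives the setting and the variance bound. Section 3 states the theorem and its corollaries, and Section 4 gives the two counterexamples. Section 5 concludes. The proofs are in Section 6.

## 2. General setting and preliminary results

### 2.1. Notation and assumptions

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathbb R^d\times\mathbb R$, each $Z_{\mathbf i}$ distributed as $Z=(X,Y)$. It is observed on $\mathcal I_{\mathbf n}=\prod_{j\le N}\{1,\dots,n_j\}$, and $n=n_1\cdots n_N$. As in [LY], $\mathbf n\to\infty$ means that $\min_j n_j\to\infty$ with the ratios $n_i/n_j$ bounded.

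We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $\|V\|_q=(\mathbf E\|V\|^q)^{1/q}$. The letter $C$ denotes constants independent of $\mathbf n$. For a function $G$, put
$$
P_{\mathbf n}G=\frac1n\sum_{\mathbf i\in\mathcal I_{\mathbf n}}G(Z_{\mathbf i}),
$$
and let $PG$ be the integral of $G$ against the law of $Z$. If $G$ depends on the sample, the sample is held fixed in this integral. Functions of one real variable are evaluated at the coordinate $Y$.

The variable $Y$ has a density $f$. Put $r(y)=\mathbf E(X|Y=y)$ and $\varphi=rf$, with $r=0$ where $f=0$. We assume:

- **(A1)** $\mathbf EX=0$, $\|X\|_4<\infty$ and $\|r(Y)/f(Y)\|_2<\infty$.
- **(A2)** For some $k\ge2$, the functions $f$ and $\varphi$ are $C^k$ with bounded $k$-th derivatives. The kernel $K$ is Lipschitz with compact support, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<k$.

The kernel may take negative values, as it must when $k>2$.

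### 2.2. Spatial dependency

Let $\alpha(t)$ be the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over events $A,B$ determined by the field on two sets of sites at distance at least $t$. We assume:

- **(A3)** $\alpha(t)\le Ct^{-\theta}$ for some $\theta>2N$.

In [LY] the symbol $\alpha$ is introduced for pairs of sites, but the proofs apply it to blocks, and we read the hypothesis in that sense. For the usual kernels, pairs of sites are enough for our theorem (Remark 3.4).

### 2.3. A variance bound

The only probabilistic result quoted in the proof of the theorem is Davydov's inequality ([6]; see [9, §1.2.2]). If real variables $V,W$ generate $\sigma$-fields with mixing coefficient $\alpha$, then
$$|\mathrm{cov}(V,W)|\le8\,\alpha^{1/2}\|V\|_4\|W\|_4 .$$
Since $\theta>2N$, we have $\sum_{\mathbf i\ne\mathbf 0}\alpha(\|\mathbf i\|)^{1/2}<\infty$. Summing covariances therefore gives, for every nonrandom $G$,
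$$
\mathbf E\,\|(P_{\mathbf n}-P)G\|^2\le\frac Cn\,\|G(Z)\|_4^2 , \tag{2.1}
$$
with $C$ independent of $G$. Complex and matrix-valued $G$ are treated coordinate by coordinate.

## 3. Estimation of the covariance of the inverse regression

Let $h=h_{\mathbf n}$ and $e=e_{\mathbf n}$ be positive and tend to $0$, and let $K_h=h^{-1}K(\cdot/h)$. Define
$$
f_{\mathbf n}(y)=\frac1n\sum_{\mathbf i}K_h(y-Y_{\mathbf i}),\qquad \varphi_{\mathbf n}(y)=\frac1n\sum_{\mathbf i}X_{\mathbf i}K_h(y-Y_{\mathbf i}),
$$
$$
f_{e,\mathbf n}=\max(e,f_{\mathbf n}),\qquad r_{e,\mathbf n}=\frac{\varphi_{\mathbf n}}{f_{e,\mathbf n}},\qquad \Sigma_{e,\mathbf n}=P_{\mathbf n}\big[r_{e,\mathbf n}r_{e,\mathbf n}^T\big]-\overline X\,\overline X^T ,
$$
where $\overline X$ is the sample mean. The target is $\Sigma_e=P[rr^T]$. On the bandwidth we assume:

- **(A4)** $n\,h^{(\theta+N)/(\theta-N)}\to\infty$.

### 3.1. Weak consistency

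Put
$$
L(x,y)=x\,r(y)^T+r(y)\,x^T-r(y)r(y)^T,\qquad t_{\mathbf n}=\mathbf E\big[\|r(Y)\|^2\mathbf 1_{\{f(Y)<2e\}}\big].
$$

**Theorem 3.1.** *Under (A1)–(A4) there are nonrandom functions $L_{\mathbf n}$ with $\|L_{\mathbf n}(Z)-L(Z)\|_4\to0$ such that*
$$
\Sigma_{e,\mathbf n}-\Sigma_e=(P_{\mathbf n}-P)L_{\mathbf n}+\mathcal O_p\Big(h^k+\frac{\Psi_{\mathbf n}^2}{e^2}+t_{\mathbf n}\Big). \tag{3.1}
$$
*The first term on the right equals $(P_{\mathbf n}-P)L+o_p(n^{-1/2})$ and is $\mathcal O_p(n^{-1/2})$.*

The hypotheses of [LY, Theorem 3.1], including the standing assumptions of that paper, imply (A1)–(A4). They require $\|r(Y)/f(Y)\|_{4+\delta_1}<\infty$ for some $\delta_1>0$. They also require $nh^{\theta_1}/\log n\to\infty$, where
$$\theta_1=\frac{\theta+4N}{\theta-2N}>\frac{\theta+N}{\theta-N}.$$
Theorem 3.1 does not need their other assumptions. These include bounds on joint densities, continuity of $\mathbf E(\|X\|^2|Y=\cdot)$, the condition $nh^3/\log n\to0$, and
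$$
\Big\|\frac{r(Y)}{f(Y)}\mathbf 1_{\{f(Y)\le e\}}\Big\|_2=\mathcal O\big(n^{-(1+\delta)/2}\big)\quad\text{for some }\delta\in(0,1). \tag{3.2}
$$
We use (3.2) only to remove $t_{\mathbf n}$.

**Corollary 3.2.** *Assume (A1)–(A4). Assume either (3.2) with $e\asymp n^{-c_2}$ for some $c_2>0$, or (3.2) with $2e$ in place of $e$. Then $t_{\mathbf n}$ can be deleted from (3.1), and*
$$
\Sigma_{e,\mathbf n}-\Sigma_e=\mathcal O_p\Big(\frac1{\sqrt n}+h^k+\frac{\Psi_{\mathbf n}^2}{e^2}\Big).
$$
*In particular, (1.1) holds whenever $n^{-1/2}=\mathcal O(v_{\mathbf n})$.*

**Corollary 3.3 (central limit theorem).** *Assume (A1)–(A4). Along any sequence $\mathbf n\to\infty$ on which $v_{\mathbf n}+t_{\mathbf n}=o(n^{-1/2})$, the matrix $\sqrt n\,(\Sigma_{e,\mathbf n}-\Sigma_e)$ converges in law to a centred Gaussian matrix with covariance*
$$
\Gamma=\sum_{\mathbf i\in\mathbb Z^N}\mathrm{cov}\big(\mathrm{vec}\,L(Z_{\mathbf 0}),\ \mathrm{vec}\,L(Z_{\mathbf i})\big).
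$$

This applies under the hypotheses of [LY, Corollaries 3.2 and 3.3]. There $h\asymp n^{-c_1}$ and $e\asymp n^{-c_2}$ with $\frac{c_2}k+\frac1{4k}<c_1<\frac12-2c_2$, which gives $\Psi_{\mathbf n}^2/e^2=o(n^{-1/2})$. The condition $nh^3/\log n\to0$ gives $h^k=o(n^{-1/2})$.

Corollary 3.3 also shows that, in the setting of Corollary 3.2 with $\Gamma\neq0$, the condition $n^{-1/2}=\mathcal O(v_{\mathbf n})$ is necessary for (1.1).

**Remark 3.4.** Suppose that $K\ge0$ and $K(0)>0$. Then the proof of Theorem 3.1 does not use (A4), and it uses (A3) only for pairs of sites. It also gives the smaller remainder
$$\mathcal O_p\Big(h^k+\frac{h^{2k}}{e^2}+\frac1{nhe}+t_{\mathbf n}\Big).$$

## 4. Necessity of the two corrections

In both examples $d=1$, $k=2$, $K(u)=(1-|u|)_+$ and $h=n^{-2/5}$. The $Z_{\mathbf i}$ are independent, and $X=r(Y)+\xi$, where $\xi$ is standard normal and independent of $Y$. The function $r$ is smooth and bounded, with $\mathbf Er(Y)=0$. The dependence hypotheses of [LY] and their moment hypotheses on $X$ then hold. Taking $\theta=8N$ gives $\theta_1=2$, so both of their bandwidth conditions hold as well.

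**Proposition 4.1.** *Let $Y$ be standard normal, let $r\ne0$ be odd, smooth and compactly supported, and let $e=n^{-1/100}$. Then all hypotheses of [LY, Theorem 3.1] hold and $v_{\mathbf n}=o(n^{-1/2})$, but*
$$
\sqrt n\,(\Sigma_{e,\mathbf n}-\Sigma_e)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\ \mathbf{var}(r(Y)^2)+4\,\mathbf E\,r(Y)^2\big).
$$

This contradicts (1.1) and [LY, Corollary 3.2]. It also shows that the limiting variance $\mathbf{var}(r(Y)^2)$ given in [LY, Corollary 3.3] is incorrect. The rate is lost in [LY, Lemma 6.3(1)], where a centred sample mean is taken to be $\mathcal O_p(1/n)$.

**Proposition 4.2.** *There are a model and a trimming sequence that satisfy all hypotheses of [LY, Theorem 3.1] and for which $\Sigma_{e,\mathbf n}-\Sigma_e$ is not $\mathcal O_p(n^{-1/2}+v_{\mathbf n})$.*

Thus (3.2) alone does not remove $t_{\mathbf n}$ for an arbitrary sequence $e$. Trimming also acts where $f$ is slightly above $e$, and (3.2) says nothing about that region.

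## 5. Conclusion

The rate of Loubes and Yao is valid for the remainder in a linear expansion of their estimator, once the trimming term is controlled. For the usual kernels this follows from second moments alone. For general kernels a short counting argument is added. We have not treated the almost sure statements of [LY] or their spatial predictor.

## 6. Proofs and technical results

### 6.1. Deviation bounds

Let $U$ be one of the variables $1,X^{(1)},\dots,X^{(d)}$. Let $g$ be the corresponding function among $f,\varphi^{(1)},\dots,\varphi^{(d)}$, let $g_{\mathbf n}$ be its kernel estimator, and put $D=g_{\mathbf n}-\mathbf Eg_{\mathbf n}$. Since $\mathbf Eg_{\mathbf n}=K_h*g$, Taylor's formula and (A2) give
$$
\sup_y|\mathbf Eg_{\mathbf n}(y)-g(y)|\le Ch^k. \tag{6.1}
$$

**Lemma 6.1.** *For every bounded nonrandom function $a$ on $\mathbb R$,*
$$
\mathbf E\int\big(D^2+h^2D'^2\big)\,dy\le\frac C{nh},\qquad \mathbf E\big|(P_{\mathbf n}-P)[aD]\big|\le\frac{C\sup|a|}{nh}.
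$$

*Proof.* Let $\widehat K(t)=\int K(u)\exp(-\mathrm itu)\,du$. Since $K,K'\in L^2$, we have $\int(1+t^2)|\widehat K(t)|^2dt<\infty$. By Cauchy–Schwarz, $\widehat K\in L^1$. Put
$$
\nu(t)=(P_{\mathbf n}-P)[U\exp(-\mathrm itY)],\qquad \mu(t)=(P_{\mathbf n}-P)[a(Y)\exp(\mathrm itY)].
$$
By (2.1), $\mathbf E|\nu(t)|^2\le C/n$ and $\mathbf E|\mu(t)|^2\le C\sup|a|^2/n$ for all $t$. Fourier inversion gives
$$D(y)=\frac1{2\pi}\int\widehat K(ht)\,\nu(t)\exp(\mathrm ity)\,dt.$$
By Plancherel's and Fubini's theorems,
$$
\int(D^2+h^2D'^2)\,dy=\frac1{2\pi}\int(1+h^2t^2)|\widehat K(ht)|^2|\nu(t)|^2dt,
$$
$$
(P_{\mathbf n}-P)[aD]=\frac1{2\pi}\int\widehat K(ht)\,\nu(t)\mu(t)\,dt .
$$
Take expectations, using $\mathbf E|\nu\mu|\le\|\nu\|_2\|\mu\|_2$ for the second integral, and substitute $s=ht$. $\square$

### 6.2. Consistency of the inverse regression

**Lemma 6.2.** *The functions $f$ and $r$ are bounded.*

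*Proof.* Each $g$ is integrable. Its Taylor polynomial $T_y(s)=\sum_{j<k}g^{(j)}(y)s^j/j!$ therefore satisfies $\int_0^1|T_y|\le\int|g|+\sup|g^{(k)}|$ for every $y$. All norms on polynomials of degree less than $k$ are equivalent, so $g$ and $g'$ are bounded. Hence $f$ is bounded, and $f$ and $\varphi$ have a common Lipschitz constant $\lambda>0$.

Suppose that $b=f(y)>0$ and $\|r(y)\|\ge1$. On the interval of length $b/\lambda$ centred at $y$, we have $0<f\le2b$ and $\|\varphi\|\ge b\|r(y)\|/2$. Thus
$$
\Big\|\frac{r(Y)}{f(Y)}\Big\|_2^2=\int_{\{f>0\}}\frac{\|\varphi\|^2}{f^3}\ge\frac{\|r(y)\|^2}{32\lambda},
$$
and (A1) bounds $\|r(y)\|$. $\square$

We now linearise the estimator. Put $\rho=r\mathbf 1_{\{f\ge2e\}}$ and $w=\rho/f$, with $w=0$ where $f<2e$. Then $\|w\|\le C/e$. Define
$$
\varepsilon=\|\varphi_{\mathbf n}-\varphi\|+|f_{\mathbf n}-f|,
$$
$$
\ell=(\varphi_{\mathbf n}-\varphi)w^T+w(\varphi_{\mathbf n}-\varphi)^T-2(f_{\mathbf n}-f)\,rw^T,\qquad R=r_{e,\mathbf n}r_{e,\mathbf n}^T-rr^T-\ell .
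$$

**Lemma 6.3.** *At every point,*
$$
\|R\|\le C\Big(\frac{\varepsilon^2}{e\,f_{e,\mathbf n}}+\|r\|^2\mathbf 1_{\{f<2e\}}\Big).
$$

*Proof.* Let $u=\varphi_{\mathbf n}-rf_{\mathbf n}=(\varphi_{\mathbf n}-\varphi)-r(f_{\mathbf n}-f)$. Then $\|u\|\le C\varepsilon$ and $\ell=uw^T+wu^T$. Also $\|r_{e,\mathbf n}\|\le(\|r\|f+\varepsilon)/f_{e,\mathbf n}$. There are three cases.

1. If $f<2e$, then $\ell=0$ and $\|r_{e,\mathbf n}\|\le2\|r\|+\varepsilon/f_{e,\mathbf n}$. The bound follows because $f_{e,\mathbf n}\ge e$.

2. If $f\ge2e$ and $f_{\mathbf n}<e$, then $f_{e,\mathbf n}=e$ and $\varepsilon\ge f/2\ge e$. So $\|r_{e,\mathbf n}\|$, $\|r\|$ and $\|\ell\|$ are all at most $C\varepsilon/e$. Since $\varepsilon/e\ge1$, we get $\|R\|\le C\varepsilon^2/e^2$.

3. If $f\ge2e$ and $f_{\mathbf n}\ge e$, then $f_{e,\mathbf n}=f_{\mathbf n}$ and $r_{e,\mathbf n}=r+u/f_{\mathbf n}$. Hence
$$
R=\frac{uu^T}{f_{\mathbf n}^2}+(ur^T+ru^T)\,\frac{f-f_{\mathbf n}}{f\,f_{\mathbf n}},
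$$
and both terms have norm at most $C\varepsilon^2/(ef_{\mathbf n})$. $\square$

**Lemma 6.4.** $P_{\mathbf n}[\varepsilon^2/f_{e,\mathbf n}]=\mathcal O_p(\Psi_{\mathbf n}^2/e)$.

*Proof.* By (6.1), the bias contributes at most $Ch^{2k}/e$. It remains to bound $P_{\mathbf n}[D^2/f_{e,\mathbf n}]$ for each of the $d+1$ functions $D$.

Partition $\mathbb R$ into intervals $I$ of length $h$, and put $Q=\max_IP_{\mathbf n}[\mathbf 1_I/f_{e,\mathbf n}]$. For $y,z\in I$ we have $D(y)^2\le2D(z)^2+2h\int_ID'^2$. Averaging over $z$ gives $\sup_ID^2\le\frac2h\int_I(D^2+h^2D'^2)$. By Lemma 6.1,
$$
P_{\mathbf n}\Big[\frac{D^2}{f_{e,\mathbf n}}\Big]\le\frac{2Q}h\int(D^2+h^2D'^2)\,dy=\frac Qh\,\mathcal O_p\Big(\frac1{nh}\Big).
$$
It therefore suffices to show that $Q=\mathcal O_p(h\log n/e)$.

*Kernels with $K\ge0$ and $K(0)>0$.* Choose $c,\eta>0$ with $K\ge c$ on $[-\eta,\eta]$. On an interval $J$ of length at most $\eta h$ we have $f_{\mathbf n}\ge (c/h)P_{\mathbf n}\mathbf 1_J$, so $P_{\mathbf n}[\mathbf 1_J/f_{e,\mathbf n}]\le h/c$. Hence $Q\le Ch$ for every sample.

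*General kernels.* Since $f_{e,\mathbf n}\ge e$, it is enough to prove that $\max_IP_{\mathbf n}\mathbf 1_I=\mathcal O_p(h\log n)$. Let $p=\lceil(nh)^{1/N}\rceil$ and $M=\lceil2^N/h\rceil$. For large $\mathbf n$ we have $p\le\min_jn_j$ and $p^N\le Cnh$. Split $\mathcal I_{\mathbf n}$ into its $p^N$ residue classes modulo $p$. Each class has at most $2^Nn/p^N\le M$ sites, at mutual distances at least $p$. Split $\mathbb R$ into $2M$ intervals $J$ with $\mathbf P(Y\in J)=1/(2M)$.

Fix a class and an interval $J$, and call a site of the class a *hit* if $Y_{\mathbf i}\in J$. Let $q_l$ be the probability of at least $l$ hits. Order the sites of the class arbitrarily. A site is the $(l+1)$-th hit when it is a hit and exactly $l$ earlier sites are hits. By the definition of $\alpha$, this has probability at most $q_l/(2M)+\alpha(p)$. Summing over the sites,
$$
q_{l+1}\le\tfrac12q_l+M\alpha(p),\qquad\text{so that}\qquad q_l\le2^{-l}+2M\alpha(p).
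$$
Take $l=\lceil2\log_2n\rceil$. There are $2Mp^N\le Cn$ pairs of a class and an interval. The probability that some pair has at least $l$ hits is thus at most
$$
C\big(n^{-1}+nh^{-1}(nh)^{-\theta/N}\big)=C\Big(n^{-1}+\big(nh^{\frac{\theta+N}{\theta-N}}\big)^{-\frac{\theta-N}N}\Big),
$$
which tends to $0$ by (A4). Outside this event, every $J$ contains at most $p^Nl\le Cnh\log n$ of the $Y_{\mathbf i}$. Finally, each $I$ has probability at most $h\sup f$, so it meets at most $2Mh\sup f+2\le C$ of the intervals $J$. $\square$

### 6.3. Proof of Theorem 3.1

By the definition of $R$,
$$
\Sigma_{e,\mathbf n}-\Sigma_e=(P_{\mathbf n}-P)[rr^T]+P_{\mathbf n}\ell+P_{\mathbf n}R-\overline X\,\overline X^T .
$$

**Control of the last two terms.** By (2.1), $\overline X\,\overline X^T=\mathcal O_p(1/n)$. Lemmas 6.3 and 6.4 and Markov's inequality give $P_{\mathbf n}R=\mathcal O_p(\Psi_{\mathbf n}^2/e^2+t_{\mathbf n})$.

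**Control of $P_{\mathbf n}\ell$.** Each entry of $\ell$ is a linear combination of three terms $a\,(g_{\mathbf n}-g)$, where $a$ is an entry of $w$ or of $rw^T$. By Lemma 6.2 and (A1), $\sup|a|\le C/e$ and $\mathbf E|a(Y)|\le C$. Write
$$
P_{\mathbf n}[a(g_{\mathbf n}-g)]=P[aD]+(P_{\mathbf n}-P)[aD]+P_{\mathbf n}[a(\mathbf Eg_{\mathbf n}-g)].
$$
The third term is $\mathcal O_p(h^k)$ by (6.1). The second is $\mathcal O_p(1/(nhe))$ by Lemma 6.1, and $1/(nhe)\le\Psi_{\mathbf n}^2/e^2$ for large $\mathbf n$. The first is exactly a centred sample mean: with $(Sb)(y)=\int K(s)\,b(y+hs)\,ds$, Fubini's theorem gives
$$
P[aD]=\int afD\,dy=(P_{\mathbf n}-P)\big[U\cdot S(af)(Y)\big].
$$
Since $wf=\rho$ and $rw^Tf=\rho\rho^T$, we obtain (3.1) with
$$
L_{\mathbf n}(x,y)=r(y)r(y)^T+x\,(S\rho)(y)^T+(S\rho)(y)\,x^T-2\,S(\rho\rho^T)(y).
$$

**Limit of $L_{\mathbf n}$.** Suppose that $f(y)>0$. On a fixed neighbourhood of $y$, the function $r=\varphi/f$ is continuous, and it equals $\rho$ for large $\mathbf n$. Hence $L_{\mathbf n}(x,y)\to L(x,y)$. By Lemma 6.2, $\|L_{\mathbf n}(x,y)\|\le C(1+\|x\|)$, so dominated convergence gives $\|L_{\mathbf n}(Z)-L(Z)\|_4\to0$. The last assertion of the theorem follows from (2.1), applied to $L_{\mathbf n}-L$ and to $L$. $\square$

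Remark 3.4 follows from the same proof, using the bound $Q\le Ch$ in Lemma 6.4.

### 6.4. Proof of Corollary 3.2

If (3.2) holds at level $2e$, then
$$t_{\mathbf n}\le4e^2\,\big\|(r/f)(Y)\mathbf 1_{\{f(Y)\le2e\}}\big\|_2^2=\mathcal O(n^{-1-\delta}).$$
If instead $e_{\mathbf n}\asymp n^{-c_2}$, let $\mathbf m=(\lfloor\eta n_1\rfloor,\dots,\lfloor\eta n_N\rfloor)$. For a small fixed $\eta>0$ and all large $\mathbf n$, we have $e_{\mathbf m}\ge2e_{\mathbf n}$. So (3.2) at $\mathbf m$ implies (3.2) at $\mathbf n$ with level $2e_{\mathbf n}$. In both cases $t_{\mathbf n}=\mathcal O(1/n)=\mathcal O(v_{\mathbf n})$. $\square$

### 6.5. Proof of Corollary 3.3

By Theorem 3.1,
$$\sqrt n\,(\Sigma_{e,\mathbf n}-\Sigma_e)=\sqrt n\,(P_{\mathbf n}-P)L+o_p(1).$$

We use the following case of Bolthausen's theorem ([3]; see also [10, §3.3]). Let $(V_{\mathbf i})$ be a real, centred, stationary field with $\|V_{\mathbf 0}\|_4<\infty$, $\sum_mm^{N-1}\alpha(m)^{1/2}<\infty$ and $\alpha(m)=o(m^{-N})$. Let finite sets $\Lambda$ increase to $\mathbb Z^N$ with $|\partial\Lambda|/|\Lambda|\to0$. Then $\sigma^2=\sum_{\mathbf i}\mathrm{cov}(V_{\mathbf 0},V_{\mathbf i})$ converges absolutely, and if $\sigma^2>0$, then $|\Lambda|^{-1/2}\sum_{\mathbf i\in\Lambda}V_{\mathbf i}$ converges in law to $\mathcal N(0,\sigma^2)$. If $\sigma^2=0$, the same conclusion holds because the variance tends to $0$.

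The mixing conditions follow from (A3). Every sequence of rectangles $\mathcal I_{\mathbf n}$ with $\mathbf n\to\infty$ has a subsequence that increases to $\mathbb Z^N$ after translation. Apply the theorem to each linear combination of the entries of $L(Z_{\mathbf i})-PL$, and conclude by the Cramér–Wold device. $\square$

### 6.6. Proof of Proposition 4.1

The density $f$ is bounded below on the support of $r$. So $r/f$ is bounded, and both $t_{\mathbf n}$ and the left side of (3.2) vanish for large $\mathbf n$. The smoothness hypotheses are clear, and $v_{\mathbf n}=\mathcal O(n^{-0.58}\log n)$. Corollary 3.3 now applies, with $L(Z)=r(Y)^2+2r(Y)\xi$. $\square$

### 6.7. Proof of Proposition 4.2

Let $f$ be a smooth positive density with bounded second derivative, equal to $a_j=4^{-j}$ on $[2j,2j+1]$ for every $j\ge1$. Let $\beta\ne0$ be smooth and supported in $(0,1)$, with $\int\beta=0$. We choose sample sizes $1=m_0<m_1<\cdots$ inductively, each the cardinality of a cube, and put
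$$
r_j(y)=\sum_{l\le j}\frac{a_l}{m_{l-1}}\,\beta(y-2l).
$$

*Choice of $m_j$.* Work in the model with inverse regression $r_j$, which depends only on $m_0,\dots,m_{j-1}$. Let $\Sigma_{e,\mathbf n}$ use the level $e=a_j(1-1/n)$, and let $\Sigma'_{\mathbf n}$ use the level $e'=n^{-1/100}$. By Theorem 3.1, $\Sigma'_{\mathbf n}-\Sigma_e=\mathcal O_p(n^{-1/2})$. For large $n$, the difference $\Sigma'_{\mathbf n}-\Sigma_{e,\mathbf n}$ is the average of the nonnegative variables
$$
G_{\mathbf i}=\varphi_{\mathbf n}(Y_{\mathbf i})^2\big[\max(e',f_{\mathbf n}(Y_{\mathbf i}))^{-2}-\max(e,f_{\mathbf n}(Y_{\mathbf i}))^{-2}\big].
$$

Let $A=\{y:\beta(y-2j)\ne0\}$ and $\kappa=\mathbf P(Y\in A)>0$. Condition on $Y_{\mathbf i}=y\in A$. Then $\varphi_{\mathbf n}(y)\to\varphi(y)\ne0$ in probability. By Lindeberg's theorem, $n^{3/10}(f_{\mathbf n}(y)-e)$ converges in law to a nondegenerate centred normal variable $\zeta$. So $n^{3/10}G_{\mathbf i}$ converges in law to a positive multiple of $\max(-\zeta,0)$, and
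$$\liminf\mathbf P(G_{\mathbf i}>n^{-2/5}\mid Y_{\mathbf i}=y)\ge1/2.$$

Let $W$ be the proportion of sites with $Y_{\mathbf i}\in A$ and $G_{\mathbf i}>n^{-2/5}$. Fatou's lemma gives $\liminf\mathbf EW\ge\kappa/2$. Since $W\le P_{\mathbf n}\mathbf 1_A$, and the latter tends to $\kappa$ in $L^1$,
$$\mathbf EW\le\kappa/4+\kappa\,\mathbf P(W>\kappa/4)+o(1).$$
Hence $\liminf\mathbf P(W>\kappa/4)\ge1/4$. As $\Sigma'_{\mathbf n}-\Sigma_{e,\mathbf n}\ge Wn^{-2/5}$, we can choose $n=m_j$ so large that $e\ge n^{-1/100}$ and
$$
\mathbf P\big(|\Sigma_{e,\mathbf n}-\Sigma_e|>2n^{-9/20}\big)\ge1/5. \tag{6.2}
$$

*The final model.* Take $r=\lim_jr_j$, and take $e=a_j(1-1/m_j)$ for $m_{j-1}<n\le m_j$. Then $e\to0$, the function $r$ is smooth, $\mathbf Er(Y)=0$, and $r$, $r/f$ and $\varphi''$ are bounded. For $n$ in this range, $r_j$ vanishes on $\{f\le e\}$, so $|r/f|\le C/m_j\le C/n$ on that set. Thus (3.2) holds, together with all the other hypotheses of [LY].

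We have $\sup|r-r_j|\le C/m_j$. So the values of $\Sigma_e$ under $r$ and under $r_j$ differ by $\mathcal O(1/m_j)$. The Kullback–Leibler divergence between the two laws of a sample of size $m_j$ is
$$\tfrac12m_j\,\mathbf E\big[(r-r_j)^2(Y)\big]\le C/m_j,$$
so their total variation distance tends to $0$ by Pinsker's inequality. By (6.2), along $n=m_j$ the final model satisfies $|\Sigma_{e,\mathbf n}-\Sigma_e|>n^{-9/20}$ with probability at least $1/5-o(1)$. Along the same sequence, $n^{-1/2}+v_{\mathbf n}=\mathcal O(n^{-1/2})$. $\square$
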